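\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title{Proximal point method for polynomial vector optimization:\\ nonconvergence and chaos on every curved ordering cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
Bounded proximal sequences of a scalar polynomial always converge. We show that this fails in vector optimization for every nonpolyhedral semialgebraic ordering cone, including the three-dimensional Lorentz cone. For each such cone there is a polynomial objective in two variables for which all proximal and steepest descent sequences starting in an open set accumulate at the whole boundary of a polygon. With more variables, the iterates can be forced to follow the orbits of a prescribed polynomial dynamical system, such as the H\'enon system, with geometrically vanishing error.

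\medskip
\noindent{\bf Keywords.} Vector optimization\,$\cdot$\,Proximal point method\,$\cdot$\,Ordering cone\,$\cdot$\,Nonconvex optimization.

\noindent{\bf AMS Classification.} 90C29\,$\cdot$\,90C26\,$\cdot$\,37N40.

\section{Introduction}

In vector optimization, the values of the objective are compared in the order induced by a convex cone. The orthant gives multiobjective optimization, while matrix-valued objectives and continuous families of objectives lead to nonpolyhedral cones. Bonnel, Iusem and Svaiter~\cite{BIS} extended the proximal point method to general cones and proved its convergence for convex maps. For the orthant, Bento, Ferreira and Sousa Junior~\cite{BFS} treated a class of nonconvex maps. They showed that accumulation points are critical when the sublevel sets visited are convex, and obtained full convergence under further hypotheses that include convexity on a sublevel set. Criticality was later extended to locally Lipschitz maps~\cite{BCLSS}, and full convergence to quasiconvex and pseudoconvex maps~\cite{APO,BCLMS}.

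In the scalar case, algebraic structure replaces convexity altogether. The \L ojasiewicz inequality makes bounded gradient and proximal sequences of any polynomial converge~\cite{AMA,AB}, and bounded trajectories of semialgebraic sweeping processes have finite length~\cite{DD}. One would like to remove convexity from the convergence theorem of~\cite{BIS} in the same way.

We prove that this is impossible for \emph{every} nonpolyhedral semialgebraic cone. The failure occurs for a polynomial objective, on an open set of starting points, for every choice of solutions of the subproblems, and also for the steepest descent method of~\cite{GS}. Moreover, the asymptotic behavior can be prescribed. Although the objective decreases monotonically to an efficient value, the iterates can be made to trace the trapped orbits of any orientation-preserving composition of affine maps and polynomial shears. Thus they can be chaotic.

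The closest examples we know are of other kinds. The scalar ``Mexican hat'' functions~\cite{AMA,BL} are necessarily nonanalytic. Dai's polynomial example for BFGS~\cite{Dai} cycles around a polygon, but its accumulation points are not critical. In the cycling games of~\cite{Letcher} and the state-dependent sweeping processes of~\cite[Example~4.7]{DD}, no objective has to decrease. The idea of disproving a convergence principle by embedding general dynamics follows Smale~\cite{Smale} and Tao~\cite{Tao}.

Section~\ref{sec2} collects the definitions and auxiliary facts. Section~\ref{sec3} contains the main theorem, its proof and two examples, and shows that polyhedral cones must be excluded. Section~\ref{sec4} concludes.

\section{Preliminaries}\label{sec2}

Throughout, $K\subset\R^m$ is a closed, convex, pointed cone with nonempty interior, and $K^*$ is its dual cone. We write $z\preceq z'$ if $z'-z\in K$, and $z\prec z'$ if $z'-z\in\inte K$. Let $F$ be a $C^1$ map with values in $\R^m$. A vector $h$ is a \emph{descent direction} at $x$ if $JF(x)h\prec0$, and $x$ is \emph{critical} if it has no descent direction. The set $\operatorname{argmin}_w\{F(x):x\in\Omega\}$ consists of the $x^*\in\Omega$ such that no $x\in\Omega$ satisfies $F(x)\prec F(x^*)$.

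The proximal point method of~\cite{BIS,BFS} is
\begin{equation}\label{method}
x^{k+1}\in\operatorname{argmin}_w\Big\{F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2e^k~:~x\in\Omega_k\Big\},\qquad \Omega_k:=\{x:F(x)\preceq F(x^k)\}.
\end{equation}
As in~\cite{BFS}, we assume that $0<\underline\lambda\le\lambda_k\le\bar\lambda$, that $\|e^k\|=1$, and that $K$ contains the ball of a fixed radius $\mu>0$ about each $e^k$. We put $d^k:=x^{k+1}-x^k$.

\begin{definition}
We call $\{x^k\}$ a \emph{descent sequence with constant $\gamma>0$} if:
\begin{description}
\item[(H1)] $F(x^{k+1})\preceq F(x^k)$ and $\|d^k\|^2\le\gamma\|F(x^k)-F(x^{k+1})\|$ for all $k$;
\item[(H2)] for each $k$ there is $\xi^k\in[x^k,x^{k+1}]$ such that $\langle d^k,h\rangle\ge0$ for all descent directions $h$ at $\xi^k$;
\item[(H3)] every accumulation point of $\{x^k\}$ is critical.
\end{description}
\end{definition}

\begin{proposition}\label{p:prox}
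Every sequence generated by \eqref{method} is a descent sequence with constant $2/(\underline\lambda\mu)$.
\end{proposition}
\begin{proof}
If $\|F(x^k)-F(x^{k+1})\|<\mu\lambda_k\|d^k\|^2/2$, then $x^k$ is strictly better than $x^{k+1}$ in \eqref{method}. This proves (H1). If $h$ is a descent direction at $x^{k+1}$, then $x^{k+1}+\alpha h\in\Omega_k$ for small $\alpha>0$, and hence
\begin{equation}\label{opt}
JF(x^{k+1})h+\lambda_k\langle d^k,h\rangle e^k\not\prec0 .
\end{equation}
This gives (H2) with $\xi^k=x^{k+1}$. If $\bar x$ is an accumulation point, the monotone sequence $\{F(x^k)\}$ converges, so $d^k\to0$. A descent direction at $\bar x$ would then violate \eqref{opt} for large $k$ with $x^{k+1}$ near $\bar x$.
\end{proof}

\begin{remark}
The steepest descent method of~\cite{GS} also generates descent sequences. There $d^k=-\alpha_kJF(x^k)^Tw^k$, with $0<\alpha_k\le1$ and $\{w^k\}$ bounded in $K^*$, so (H2) holds with $\xi^k=x^k$. Pairing the Armijo inequality with $w^k$ gives (H1), and (H3) is proved in~\cite{GS}.
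\end{remark}

\begin{definition}\label{d:curved}
The cone $K$ is \emph{curved} if there is an injective linear map $\iota:\R^3\to\R^m$, whose image meets $\inte K$, such that $K_1:=\iota^{-1}(K)$ has two properties. Its nonzero elements have positive first coordinate, and near the origin
$$\{(a,b):(1,a,b)\in K_1\}=\{(a,b):b\ge\beta(a)\},\qquad\text{where }\beta(a)=a^2+o(a^2).$$
\end{definition}

\begin{proposition}\label{p:curved}
If $K$ is not polyhedral and is semialgebraic, or more generally definable in an o-minimal structure, then $K$ is curved.
\end{proposition}
\begin{proof}
Let $X$ be a compact base of $K$. Its relative boundary has a finite stratification into connected $C^2$ manifolds~\cite{DM}, and the strata of top dimension have dense union. If all of these were flat, finitely many supporting hyperplanes would cover the boundary and $X$ would be a polytope. So the second fundamental form is nonzero on a tangent vector $v$ at some point $z$ of a top stratum. Take $z'$ in the relative interior of $X$, set $\iota(z_0,a,b):=z_0z+av+b(z'-z)$, and rescale $v$ so that $\beta''(0)=2$.
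\end{proof}

Rescalings of $K_1$ approach the Lorentz cone. For $t>0$ put
$$D_t:=\operatorname{diag}(t,t^2,t^3),\qquad K_t:=D_t^{-1}K_1,\qquad L:=\{(z_0,z_1,z_2):z_0,z_2\ge0,\ z_0z_2\ge z_1^2\}.$$

\begin{lemma}\label{l:scale}
A compact subset of $\inte L$ lies in $\inte K_t$ for all small $t$. A compact subset of $\R^3\setminus L$ stays at a distance bounded away from zero from $K_t$ for all small $t$.
\end{lemma}
\begin{proof}
For bounded $(a,b)$ and small $t$, we have $(1,a,b)\in K_t$ if and only if $b\ge\beta(ta)/t^2$, and $\beta(ta)/t^2\to a^2$ uniformly. This proves the first claim. Next let $t_j\to0$ and $K_{t_j}\ni z^j\to z$. For $\alpha>0$, the point $z^j+(\alpha,0,0)$ lies in $K_{t_j}$ and has first coordinate at least $\alpha$. The same equivalence gives $z+(\alpha,0,0)\in L$. Hence $z\in L$, which proves the second claim.
\end{proof}

Let $\mathcal T_n$ be the group generated by the affine maps of $\R^n$ with positive determinant and the shears
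$$\mathsf S[f]:\ y_1\mapsto y_1+f(y_2,\dots,y_n),\qquad f\text{ a polynomial}.$$
Coordinates that are not displayed are unchanged. By Jung's theorem~\cite{Jung}, $\mathcal T_2$ consists of all orientation-preserving polynomial automorphisms of the plane. Let $\Psi_G$ denote the time-one map of $\dot y=-\nabla G(y)$.

\begin{lemma}\label{l:gates}
For every $T\in\mathcal T_n$ and compact $B\subset\R^n$, there are polynomials $G_1,\dots,G_N$ such that $\Psi_{G_N}\circ\dots\circ\Psi_{G_1}$ is defined and equal to $T$ on $B$.
\end{lemma}
\begin{proof}
Call such a composition \emph{realizable}. Reversing the flows realizes its inverse on the image. Linear and quadratic $G$ realize translations and symmetric positive definite matrices. A diagonalizable matrix with positive eigenvalues is a product of two of the latter, since $XDX^{-1}=(XDX^T)(XX^T)^{-1}$. Each elementary transvection is a product of two such diagonalizable matrices. Hence all affine maps with positive determinant are realizable.

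Every polynomial is a sum of univariate polynomials in linear forms. It therefore remains to realize $\mathsf S[f]$ for $f=f(y_2)$, say of degree at most $2j$. After a translation, we may assume that $B':=\bigcup_{0\le\alpha\le1}\mathsf S[\alpha f](B)$ lies in $\{y_1>0\}$.

The polynomial $\alpha y_i^3/3$ realizes $\mathsf M_i[\alpha]:y_i\mapsto y_i/(1+\alpha y_i)$ on $\{1+\alpha y_i>0\}$. Thus $\mathsf I:=\mathsf S[-1]\circ\mathsf M_1[1]\circ\mathsf S[-1]$, which is $y_1\mapsto-1/y_1$, is realizable on $\{y_1>0\}$. Put $w:=1+\alpha^2y_2$. Conjugating linear shears by $\mathsf M_2[\alpha^2]$ realizes all shears by multiples of $y_2/w$, and hence also the shear by $\alpha/w=\alpha-\alpha^3y_2/w$. Following Whitehead's factorization of diagonal matrices in $SL_2$, consider
$$\mathsf D:=\mathsf I^{-1}\circ\mathsf S[\alpha/w]\circ\mathsf I\circ\mathsf S[\alpha y_2]\circ\mathsf M_1[\alpha]\circ\mathsf S[-\alpha y_2/w].$$
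The three rightmost factors send $y_1$ to $w^2y_1/(1+\alpha wy_1)$, so $\mathsf D$ is $y_1\mapsto w^2y_1$. On any compact subset of $\{y_1>0\}$, this composition is defined and close to the identity when $\alpha>0$ is small.

Conjugating by translations replaces $w$ by $w_b:=1+\alpha^2(y_2-b)$, for $b\in[0,1]$, and gives maps $\mathsf D_b$. Fix a sufficiently small $\alpha$. For small $|\kappa|$, the shear $\mathsf S[\kappa w_b^{2j}]=\mathsf D_b^j\circ\mathsf S[\kappa]\circ\mathsf D_b^{-j}$ is realizable on a fixed neighborhood of $B'$. The powers $w_b^{2j}$ span the polynomials of degree at most $2j$. Hence $\mathsf S[f/l]$ is realizable on $B'$ for a large integer $l$, and $\mathsf S[f]=\mathsf S[f/l]^l$ is realizable on $B$.
\end{proof}

\section{Proximal Algorithm on Curved Cones}\label{sec3}

The following theorem is the main result. For $n=0$, it gives a counterexample to convergence in two variables.

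\begin{theorem}\label{main}
Let $K$ be curved. Let $n\ge0$, $T\in\mathcal T_n$ and $\varepsilon\in(0,1)$, and let $B\subset\R^n$ be a nonempty compact set with $T(B)\subset\inte B$. There are a regular polygon $\Pi\subset\R^2$ centered at the origin and a polynomial map $F:\R^2\times\R^n\to\R^m$ with the following property. For each $\gamma>0$ there is a nonempty open set $U\subset\R^2$ such that every descent sequence $x^k=(u^k,y^k)$ with constant $\gamma$ and $x^0\in U\times B$ satisfies {\rm(a)} and {\rm(b)}.
\begin{description}
\item[(a)] The sequence is bounded and its accumulation points are efficient. However, $\{u^k\}$ winds around the origin infinitely often, and its set of accumulation points is $\partial\Pi$.
\item[(b)] Let $k_j$ be the first index at which the polar angle of $u^k$, followed continuously, is at least $2\pi j$. Then $k_0=0$, and there is $y^*\in\R^n$ such that
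$$\|y^{k_j}-T^j(y^*)\|\le\varepsilon^{j+1},\qquad j=0,1,\dots$$
\end{description}
Moreover:
\begin{description}
\item[(c)] Method \eqref{method} is well defined. If $\gamma=2/(\underline\lambda\mu)$, then every point whose closed $\varepsilon$-ball lies in $B$ is the point $y^*$ of some proximal sequence starting in $U\times B$.
\end{description}
\end{theorem}

We construct $F$ with values in $\R^3$, ordered by $K_1$, and then compose it with $\iota$. As the image of $\iota$ meets $\inte K$, this preserves the order and the descent directions, and changes $\gamma$ only by a constant factor.

The map will have the form $(t,t^2a,t^3b)$, with $t$ vanishing on $\partial\Pi$. Along a side of $\Pi$, the order allows $t$ to decrease only if $b$ decreases too, so the iterates perform gradient descent on $b$. Near a vertex, the curvature of $K$ allows $b$ to be restored while $F$ keeps decreasing. The first lemma provides the restoring mechanism.

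For $q=(a,b)$, put $R(q):=(1,2a,3b)$ and $E(q):=3b-4a^2$. Then $R(q)\in\inte L$ if $E(q)>0$, and $R(q)\notin L$ if $E(q)<0$. Call $(q,v)\in\R^2\times\R^2$ \emph{admissible} if $\kappa R(q)-(0,v)\in\inte L$ for some $\kappa>0$, that is,
\begin{equation}\label{adm}
\kappa^2E(q)+\kappa(4av_1-v_2)-v_1^2>0 .
\end{equation}
Admissibility is an open condition. For fixed $q$, the admissible $v$ form a convex cone, which always contains $v_*:=(0,-1)$.

\begin{lemma}\label{l:loop}
Let $3/4<\sigma_1<\sigma_2<\sigma_3<1$. There is a polynomial curve $\zeta:[0,1]\to\R^2$ with $\zeta(0)=\zeta(1)$ such that $(\zeta,\zeta')$ is everywhere admissible, $E(\zeta)<0$ outside $(3/4,\sigma_3)$, and $E(\zeta)>0$ on $[\sigma_1,\sigma_2]$.
\end{lemma}
\begin{proof}
Take a small circle tangent to the parabola $E=0$ at $(3,12)$ and otherwise contained in $\{E>0\}$. Orient it so that its velocity at that point is $(1,8)$. There $4av_1-v_2=4$, so \eqref{adm} holds for large $\kappa$. At the other points it holds because $E>0$. After a small downward translation, the circle is still admissible and meets both $\{E<0\}$ and $\{E>0\}$. Reparametrize it with positive speed to obtain the required signs. Then approximate it in $C^1$ by a polynomial curve with the same endpoints.
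\end{proof}

We now define $F$. Take $G_1,\dots,G_N$ from Lemma~\ref{l:gates}, adding zeros so that $N\ge4$. For $y\in B$, let $\Phi_y$ be the path that starts at $y$, solves $\Phi'=-\nabla G_i(\Phi)$ on $[i-1,i]$, and equals $T(y)$ on $[N,\infty)$. Let $Y_0$ be the union of these paths, and let $Y$ be a closed ball containing the $2$-neighborhood of $Y_0$. Let $L_0\ge1$ be a Lipschitz constant of $T^{-1}$ on $Y$, and put $\theta:=\min\{\varepsilon,1/(2L_0)\}$. Apply Lemma~\ref{l:loop} with
\begin{equation}\label{gap}
\log\frac{\sigma_2}{1-\sigma_2}-\log\frac{\sigma_1}{1-\sigma_1}\ge1+10\log\frac1\theta ,
\end{equation}
and write $\zeta(\sigma)=\zeta(0)+\sigma(1-\sigma)Q(\sigma)$.

Let $\Pi$ be the regular $N$-gon centered at the origin, with unit sides and counterclockwise vertices $V_i$, where $V_0$ is on the positive horizontal axis. Indices are taken modulo $N$. Side $i$ has direction $\tau_i:=V_i-V_{i-1}$ and inward unit normal $n_i$. Put $\ell_i(u):=\langle n_i,u-V_i\rangle$ and
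$$H:=\Big(\prod_i\ell_i\Big)^2\sum_i\frac1{\ell_i},\qquad \omega_i:=\frac{1/\ell_i}{\sum_j1/\ell_j},\qquad g_i(u,y):=\langle\tau_i,u\rangle-G_i(y).$$
For a small $\eta>0$ and a large even integer $p\ge8$, define
\begin{equation}\label{defF}
\begin{gathered}
q=(a,b):=\zeta(0)+\sum_i\omega_i\omega_{i+1}Q(\omega_{i+1})+\eta\Big(\sum_i\omega_ig_i\Big)v_*,\\
t:=H^p,\qquad F:=(t,\ t^2a,\ t^3b).
\end{gathered}
\end{equation}
The functions $H$ and $H\omega_i$ are polynomials. So for large $p$, the map $F$ is $H^p$ times a polynomial map.

Choose $c_0>0$ such that $\ell_j>2c_0$, for all $j\ne i,i+1$, at the points of $\Pi$ whose nearest vertex is $V_i$. The \emph{$i$th chart} is $\{u\in\inte\Pi:\ell_j(u)>c_0\text{ for }j\ne i,i+1\}$. We compute in the first chart, the others being analogous. There we set
$$r:=\ell_1+\ell_2,\qquad\sigma:=\frac{\ell_1}r,\qquad\rho:=\frac{\ell_1\ell_2}{r}=r\sigma(1-\sigma),\qquad\chi:=\log\frac{\ell_1}{\ell_2},\qquad\Lambda:=1+\frac\rho{r^2}.$$
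With $S:=\sum_{j\ne1,2}1/\ell_j$, we have $H=\ell_1\ell_2r(1+\rho S)\prod_{j\ne1,2}\ell_j^2$ and
$$\omega_1=\frac{1-\sigma}{1+\rho S},\qquad\omega_2=\frac\sigma{1+\rho S},\qquad\omega_j=\frac{\rho}{\ell_j(1+\rho S)}\quad(j\ne1,2).$$
Consequently,
\begin{equation}\label{qbar}
q=\bar q+\rho\,\mathcal R(\sigma,\rho,u,y),\qquad \bar q:=\zeta(\sigma)+\eta\big((1-\sigma)g_1+\sigma g_2\big)v_*,
\end{equation}
where $\mathcal R$ is smooth, and is bounded together with its derivatives for $y\in Y$.

Put $\bar v:=\zeta'(\sigma)+\eta(g_2-g_1)v_*$. Fix $\eta$ so small that, for every chart and all $(\sigma,u,y)\in[0,1]\times\Pi\times Y$, the pair $(\bar q,\bar v)$ is admissible and $E(\bar q)$ has the signs prescribed in Lemma~\ref{l:loop}.

Two parameters remain. We first choose $p$ large, and then a threshold $H_0>0$ small in terms of $p$ and $\gamma$. We work where $u\in\inte\Pi$, $H\le2H_0$ and $y\in Y$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $p$, $\gamma$ or $H_0$. The symbol $o(1)$ denotes a quantity tending uniformly to zero with $H_0$, for fixed $p$ and $\gamma$. Note that
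$$r\asymp\|u-V_1\|,\qquad\rho\asymp\operatorname{dist}(u,\partial\Pi)=o(1),\qquad\rho\le r,\qquad H\asymp\rho r^2.$$

Let $\varphi$ be the polar angle of $u$. Let $\nu:=-\nabla H/\|\nabla H\|\in\R^2$, and let $\tau$ be $\nu$ rotated counterclockwise by $\pi/2$. We regard $\R^2$ and $\R^n$ as subspaces of $\R^2\times\R^n$. Finally, put
$$A:=-D_t^{-1}JF,\qquad\Gamma:=p\|\nabla\log H\|.$$
Thus $h$ is a descent direction exactly when $Ah\in\inte K_t$.

\begin{lemma}\label{l:geom}
The following estimates hold.
\begin{description}
\item[(a)] $\rho\|\nabla\log H\|\ge1/\sqrt2-o(1)$, \ $\Gamma\asymp p/\rho$ \ and \ $\Lambda/\Gamma\le C/p$.
\item[(b)] $\partial_\tau\varphi\asymp1$, \ $\partial_\tau\sigma\ge c\Lambda-C$ \ and \ $\|\nabla\sigma\|\le1/r$. If $3/4<\sigma<\sigma_3$, then also $\partial_\nu\varphi\asymp1$ and $\partial_\nu\sigma\asymp\partial_\tau\sigma\asymp1/\rho$.
\item[(c)] For $w\in\R^n$,
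\begin{gather*}
A\nu=\Gamma\big(R(q)+O(1/p)\big),\qquad A\tau=-\Lambda\,(0,v),\\
Aw=\eta\big\langle(1-\sigma)\nabla G_1+\sigma\nabla G_2,w\big\rangle(0,v_*)+O(\rho)\|w\|,
\end{gather*}
where $(q,v)$ lies in a compact set of admissible pairs that does not depend on $p$.
\end{description}
\end{lemma}
\begin{proof}
Differentiation gives
$$\nabla\sigma=\frac{(1-\sigma)n_1-\sigma n_2}r,\qquad\nabla\rho=(1-\sigma)^2n_1+\sigma^2n_2,\qquad\rho\nabla\log H=M+O(\rho),$$
where $M:=m_1n_1+m_2n_2$, $m_1:=1-\sigma^2$ and $m_2:=\sigma(2-\sigma)$. Since $\langle n_1,n_2\rangle\ge0$ and $1\le m_1+m_2\le2$, we have $1/\sqrt2\le\|M\|\le2$. This proves (a), and shows that
\begin{equation}\label{frame}
\nu=-\frac M{\|M\|}+O(\rho),\qquad\tau=\frac{m_1\tau_1+m_2\tau_2}{\|M\|}+O(\rho).
\end{equation}
Put $\varsigma:=\sin(2\pi/N)=\langle n_1,\tau_2\rangle=-\langle n_2,\tau_1\rangle$. Then $\partial_\tau\rho=O(\rho/r)$ and
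\begin{align*}
\partial_\tau\sigma&=\frac{3\varsigma\rho}{\|M\|r^2}+O(\rho/r),\\
\partial_\nu\sigma&=\frac{(2\sigma-1)\big(1+(1+\langle n_1,n_2\rangle)\sigma(1-\sigma)\big)}{\|M\|r}+O(\rho/r).
\end{align*}
The number $\langle-n_i,u\rangle$ is the inradius of $\Pi$ minus $\ell_i$, and $m_i\ell_i=O(\rho)$. Hence $\partial_\tau\varphi=\langle\nu,u\rangle/\|u\|^2\asymp1$. If $3/4<\sigma<\sigma_3$, then $r\asymp\rho$, so $u=V_1+o(1)$. The vector $\nabla\varphi(V_1)$ is a positive multiple of $\tau_1+\tau_2$, and $\langle-M,\tau_1+\tau_2\rangle=\varsigma(2\sigma-1)$. These facts prove (b).

By \eqref{defF},
\begin{equation}\label{Ah}
Ah=-(\partial_h\log t)R(q)-(0,\partial_hq).
\end{equation}
We have $\partial_\nu\log t=-\Gamma$ and $\partial_\nu q=O(1/r)=O(\Gamma/p)$. Together with \eqref{qbar}, this gives the formulas for $A\nu$ and $Aw$. Also $A\tau=-(0,\partial_\tau q)$, and
\begin{equation}\label{dq}
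\partial_\tau q=\frac{3\varsigma\rho}{\|M\|r^2}\,\bar v+\eta\big\langle(1-\sigma)\tau_1+\sigma\tau_2,\tau\big\rangle v_*+O(\rho/r).
\end{equation}
The inner product is $\asymp1$ by \eqref{frame}, and $\rho/r\le\sqrt\rho\,\Lambda$. Hence $v:=\partial_\tau q/\Lambda$ equals $\alpha\bar v+\alpha'v_*+O(\sqrt\rho)$, with $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\asymp1$. The pairs $(\bar q,\alpha\bar v+\alpha'v_*)$ range in a compact set of admissible pairs. By openness, so do the pairs $(q,v)$.
\end{proof}

Let $s(u)$ be the counterclockwise arc length along $\partial\Pi$ from $V_0$ to the radial projection of $u$, followed continuously along the sequence. It is an increasing bi-Lipschitz function of $\varphi$. From now on, $\{x^k\}$ is a descent sequence with constant $\gamma$, and $\Delta f:=f(x^{k+1})-f(x^k)$.

\begin{lemma}\label{l:step}
Suppose that $u^k\in\inte\Pi$, $H(u^k)\le H_0$ and $\operatorname{dist}(y^k,Y_0)\le1$. No point with these properties is critical. Moreover:
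\begin{description}
\item[(a)] $u^{k+1}\in\inte\Pi$, \ $\Delta H\le0$, \ $\|d^k\|\le H(u^k)^3$ \ and \ $c\|d^k\|\le\Delta s\le C\|d^k\|$.
\item[(b)] In any chart containing $\xi^k$, we have $\Delta\sigma\ge c|\Delta\log H|-C\|d^k\|$.
\item[(c)] If $\sigma(\xi^k)\in[\sigma_1,\sigma_2]$ in such a chart, then $|\Delta\chi|\le2|\Delta\log H|$.
\item[(d)] If $H(u^k)\le\delta^5\le H_0$ and $u^k$ is at distance at least $\delta$ from all vertices, then $u^k$ and $u^{k+1}$ project to the same side $i$, and
$$\|\Delta y+\nabla G_i(y^k)\Delta s\|\le C\delta\,\Delta s.$$
\end{description}
\end{lemma}
\begin{proof}
Write $d=d^k$. By (H1), $-\Delta F\in K_1$. On $K_1$ the norm is at most a constant times the first coordinate, and $t\ge0$ everywhere. Hence $\Delta t\le0$ and $\|d\|^2\le C\gamma H(u^k)^p$. This proves the first three claims of (a), and gives $\|d\|=o(1)\rho^3$.

Along the step, $\rho$ and $t$ therefore vary by factors $1+o(1)$. The derivatives of order $l\le2$ of $\varphi$, $\sigma$, $\chi$, $\log H$ and $q$ are $O(\rho^{-l})$. Evaluate all coefficients at $\xi^k$. By Taylor's formula, the increment of each of these functions equals its derivative along $d$, up to $o(1)\|d\|$. Likewise,
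\begin{equation}\label{primal}
Ad+o(1)\|d\|=-D_t^{-1}\Delta F\in K_t .
\end{equation}

We use (H2) in the following form. Suppose that $Ah$ lies in a fixed compact subset of $\inte L$. By Lemma~\ref{l:scale}, $h\pm h'$ are descent directions whenever $\|Ah'\|\le c$. Hence
\begin{equation}\label{dual}
\langle d,h\rangle\ge0,\qquad|\langle d,h'\rangle|\le C\|Ah'\|\,\langle d,h\rangle\quad\text{for all }h'.
\end{equation}
By Lemma~\ref{l:geom}(c) and compactness, for large $p$ this applies to $h_0:=\kappa\nu/\Gamma+\tau/\Lambda$ with a suitable $\kappa\asymp1$. Such a descent direction exists at every point of our region, so none of these points is critical.

Write $d=d_\nu\nu+d_\tau\tau+\Delta y$. The first coordinate of \eqref{primal}, and \eqref{dual} with $h=h_0$ and $h'=\Delta y$, give
\begin{equation}\label{signs}
d_\nu\ge-o(1)\|d\|,\qquad d_\tau\ge-\frac Cp|d_\nu|,\qquad\|d\|\le C(|d_\nu|+|d_\tau|).
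\end{equation}

\emph{Case 1: $\sigma\notin(3/4,\sigma_3)$.} Here $E(q)\le-c$. So for large $p$, both vectors $\pm A\nu/\Gamma$ lie in a fixed compact set disjoint from $L$. Lemma~\ref{l:scale} and \eqref{primal} yield $c\Gamma|d_\nu|\le C\Lambda|d_\tau|+C\|d\|$. The last inequality in \eqref{signs} then gives $|d_\nu|\le C(\Lambda/\Gamma)|d_\tau|\le(C/p)|d_\tau|$, and the middle one forces $d_\tau\ge0$ for large $p$. Thus
\begin{equation}\label{tang}
d_\tau\ge c\|d\|,\qquad|d_\nu|\le\frac{C\rho\Lambda}p\,d_\tau\le\frac Cp\,d_\tau .
\end{equation}
For large $p$, Lemma~\ref{l:geom} now gives
$$\Delta\varphi\ge c\|d\|,\qquad\Delta\sigma\ge c\Lambda d_\tau-C\|d\|,\qquad|\Delta\log H|\le C\Lambda d_\tau .$$

\emph{Case 2: $\sigma\in(3/4,\sigma_3)$.} By \eqref{signs}, both $d_\nu$ and $d_\tau$ are at least $-(C/p)\|d\|$, and for large $p$ one of them is at least $c\|d\|$. Lemma~\ref{l:geom}(b) gives $\Delta\varphi\ge c\|d\|$ and $\Delta\sigma\ge c\|d\|/\rho\ge c|\Delta\log H|$.

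The two cases complete the proofs of (a) and (b).

In (c) we have $E(q)\ge c$, so \eqref{dual} also applies to $h=\nu/\Gamma$. With $h'=\tau$ it gives $|d_\tau|\le(C/p)d_\nu$, and then $\|d\|\le Cd_\nu$. Since $\|\nabla\chi\|\le1/\ell_1+1/\ell_2=1/\rho$, we obtain
$$|\Delta\chi|\le\Big(1+\frac Cp+o(1)\Big)\frac{d_\nu}\rho,\qquad|\Delta\log H|\ge\Big(\frac1{\sqrt2}-o(1)\Big)\frac{d_\nu}\rho .$$
This proves (c).

In (d) we have $r\ge c\delta$. From $H\asymp\rho r^2$ we get $\rho\le C\delta^3$, $\sigma(1-\sigma)=\rho/r\le C\delta^2$ and $\rho/r^2\le C\delta$. So the whole step projects to one side $i\in\{1,2\}$, and Case 1 applies. By \eqref{frame}, \eqref{dq} and Lemma~\ref{l:geom}(c), for unit $w\in\R^n$,
$$\tau=\tau_i+O(\delta),\qquad A\tau=-\eta(0,v_*)+O(\delta),\qquad Aw=\eta\langle\nabla G_i,w\rangle(0,v_*)+O(\delta).$$
Hence $h':=\langle\nabla G_i,w\rangle\tau+w$ satisfies $\|Ah'\|\le C\delta$. Applying \eqref{dual} with $h=h_0$, for all such $w$, gives $\|\Delta y+d_\tau\nabla G_i\|\le C\delta\|d\|$. Finally, \eqref{tang} shows that $\Delta u=d_\tau\tau_i+O(\delta)\|d\|$. As $\partial_{\tau_i}s=1+O(\rho)$, it follows that $\Delta s=d_\tau+O(\delta)\|d\|$, and (d) follows from (a).
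\end{proof}

We fix $p$ for which the lemma holds. This determines $F$ independently of $\gamma$. Define the nonempty open set
$$U:=\{u\in\inte\Pi:0<s(u)<H(u)<H_0\},$$
where $s$ takes its values in $[0,N)$, and let $x^0\in U\times B$. Then $k_j$ is the first index with $s(u^k)\ge jN$, and $k_0=0$.

\begin{lemma}\label{l:lap}
The hypotheses of Lemma~\ref{l:step} hold for all $k$, and every $k_j$ is finite. With $y_j:=y^{k_j}$ and $\delta_j:=H(u^{k_j})^{1/5}$,
$$y_j\in B,\qquad\|y_{j+1}-T(y_j)\|\le C\delta_j,\qquad\delta_{j+1}\le\theta\delta_j .$$
\end{lemma}
\begin{proof}
Assume that $k_j<\infty$, that $y_j\in B$, and that the hypotheses of Lemma~\ref{l:step} hold up to $k_j$. Put $\delta:=\delta_j$, $s_k:=s(u^k)-jN$ and $\epsilon_k:=\|y^k-\Phi_{y_j}(s_k)\|$. The definition of $U$ (if $j=0$) or the bound on the preceding step (if $j\geq1$) gives $0\le s_{k_j}\le C\delta$. So $\epsilon_{k_j}\le C\delta$.

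Let $k_j\le k<k_{j+1}$, and suppose that $\epsilon_l\le1$ for $k_j\le l\le k$. Then Lemma~\ref{l:step} applies to all these steps. If $u^k$ is at distance at least $\delta$ from the vertices, part (d) gives
$$\epsilon_{k+1}\le(1+C\Delta s)\epsilon_k+C\delta\,\Delta s.$$
Otherwise, part (a) gives $\epsilon_{k+1}\le\epsilon_k+C\Delta s$, and $s_k$ is within $C\delta$ of an integer. Since $s_k$ is nondecreasing, the steps of this second kind have total $\Delta s$ at most $C\delta$. All the steps together have total $\Delta s$ at most $N+1$. The discrete Gronwall inequality gives $\epsilon_{k+1}\le C\delta\le1$. By induction, this bound holds throughout the lap.

Suppose that $k_{j+1}=\infty$. Then $\sum\|d^k\|<\infty$ by Lemma~\ref{l:step}(a), so $\{x^k\}$ converges and a tail of it lies in one chart. Summing Lemma~\ref{l:step}(b) shows that $\log H(u^k)$ is bounded. The limit thus has $H>0$ and is not critical, contrary to (H3). Hence $k_{j+1}<\infty$ and $\|y_{j+1}-T(y_j)\|\le C\delta$. Since $T(B)\subset\inte B$, we get $y_{j+1}\in B$ for small $H_0$.

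While $s_k$ runs through $[1/2,3/2]$, the iterates lie in the first chart and $\sigma$ passes from $o(1)$ to $1-o(1)$. The increments of $\chi=\log(\sigma/(1-\sigma))$ are $o(1)$. By \eqref{gap}, the steps with $\sigma(\xi^k)\in[\sigma_1,\sigma_2]$ therefore satisfy $\sum|\Delta\chi|\ge10\log(1/\theta)$. Lemma~\ref{l:step}(c) and the monotonicity of $H$ give $H(u^{k_{j+1}})\le\theta^5H(u^{k_j})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
(a) By Lemma~\ref{l:lap}, the sequence is bounded, $H(u^k)\to0$ and $s(u^k)\to\infty$. The steps tend to zero, so the set of accumulation points of $\{u^k\}$ is $\partial\Pi$. At each accumulation point of $\{x^k\}$ we have $F=0$. This value is efficient: since $t\ge0$ everywhere, $F(x)\preceq0$ implies $F(x)=0$.

(b) We have $\|y_{j+1}-T(y_j)\|\le\varepsilon_0\theta^j$, where $\varepsilon_0:=CH_0^{1/5}$. Take $H_0$ so small that $2L_0\varepsilon_0\le\varepsilon$. We claim that
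\begin{equation}\label{shadow}
\|T^{-i}(y_{j+i})-y_j\|\le2L_0\varepsilon_0\theta^j\qquad\text{for all }i,j\ge0,
\end{equation}
so that all these points lie in $Y$. The case $i=0$ is trivial. If \eqref{shadow} holds for some $i$ and all $j$, then
$$\|T^{-i-1}(y_{j+i+1})-y_j\|\le L_0\|T^{-i}(y_{j+1+i})-T(y_j)\|\le L_0(2L_0\theta+1)\varepsilon_0\theta^j\le2L_0\varepsilon_0\theta^j,$$
which proves the claim. It follows that $\|T^{-i-1}(y_{i+1})-T^{-i}(y_i)\|\le L_0^{i+1}\varepsilon_0\theta^i\le L_0\varepsilon_02^{-i}$. So $y^*:=\lim T^{-i}(y_i)$ exists. Letting $i\to\infty$ in \eqref{shadow} gives
\begin{equation}\label{final}
\|T^j(y^*)-y_j\|\le\varepsilon\theta^j\le\varepsilon^{j+1}.
\end{equation}

(c) We return to $\R^m$. The set $W_k:=\{w\in K^*:\langle w,e^k\rangle=1\}$ lies in the ball of radius $1/\mu$. Put
$$\psi_k(x):=\max_{w\in W_k}\langle w,F(x)-F(x^k)\rangle+\frac{\lambda_k}2\|x-x^k\|^2 .$$
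As $F(x)\prec0$ never holds, the maximum is bounded below, so $\psi_k$ has a minimizer. Since $\psi_k(x^k)=0$, every minimizer belongs to $\Omega_k$. A strict improvement in \eqref{method} would decrease $\psi_k$, so every minimizer solves \eqref{method}. Thus the method is well defined.

Use this selection, with $u^0\in U$ fixed and $y^0\in B$ variable. By Lemma~\ref{l:step}(a), all minimizers of $\psi_k$ lie within $H(u^k)^3$ of $x^k$. On that ball the second derivative of $F$ is $o(1)$, because $H^p$ divides $F$. Hence $\psi_k$ is strongly convex there, as in the convexification argument of~\cite{BFS}. The minimizer is therefore unique and depends continuously on $x^k$. So each iterate is a continuous function of $y^0$.

By \eqref{opt} and noncriticality, $d^k\ne0$, so $s(u^k)$ increases strictly. Fix $j$ and let $\tilde y^0\to y^0$. Eventually $\tilde k_j\in\{k_j,k_j+1\}$, so $\limsup\|\tilde y_j-y_j\|\le\|d^{k_j}\|\le\theta^j$. The orbits of $y^*$ and $\tilde y^*$ lie in $Y$, and \eqref{final} gives
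$$\limsup\|\tilde y^*-y^*\|\le3(L_0\theta)^j\le3\cdot2^{-j}.$$
As $j$ is arbitrary, $y^*$ is a continuous function of $y^0$. It satisfies $\|y^*(y^0)-y^0\|\le\varepsilon$. If the closed $\varepsilon$-ball about $\bar y$ lies in $B$, then $y^0\mapsto\bar y+y^0-y^*(y^0)$ maps this ball into itself. Brouwer's theorem gives $y^0$ with $y^*(y^0)=\bar y$.
\end{proof}

\begin{example}
The H\'enon map $(y_1,y_2)\mapsto(1-1.4y_1^2+y_2,\ 0.3y_1)$ sends a certain quadrilateral $B$ into its interior~\cite{Henon}. Its second iterate $T$ belongs to $\mathcal T_2$. For small $\varepsilon$, Theorem~\ref{main} gives a polynomial map $F:\R^4\to\R^3$, ordered by the Lorentz cone, such that every orbit of $T$ on the H\'enon attractor $\bigcap_jT^j(B)$ is traced by a proximal sequence.
\end{example}

For the semidefinite order there is a fully explicit example, in which (H2) is not needed. It defeats every method satisfying (H1) and (H3), however the directions are computed.

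\begin{example}\label{ex:sdp}
Let $K$ be the cone of positive semidefinite $6\times6$ matrices, and let $O$ be the rotation of $\R^2$ by $2\pi/3$. For $u\in\R^2$, put
$$t:=(1-\|u\|^2)^6,\qquad a(u):=15+u_1,\qquad b(u):=302+42u_1+6u_2,$$
$$F(u):=\bigoplus_{j=0}^2\begin{pmatrix}t&t^2a(O^ju)\\ t^2a(O^ju)&t^3b(O^ju)\end{pmatrix}.$$
\emph{Every sequence satisfying {\rm(H1)} and {\rm(H3)}, with $t(u^0)>0$ small enough in terms of $\gamma$, accumulates at the whole unit circle.}

To prove this, let $\zeta(\varphi)$ be the restriction of $(a,b)$ to the circle, and put $\zeta_j(\varphi):=\zeta(\varphi+2\pi j/3)$. For $\kappa=1$ and $(q,v)=(\zeta,\zeta')$, the left side of \eqref{adm} is $6-(2\cos\varphi+\sin\varphi)^2\ge1$. Also $E(\zeta)=6+6(\cos\varphi+3\sin\varphi)-4\cos^2\varphi$. Hence, for all $\varphi$,
\begin{equation}\label{ex}
R(\zeta_j)-(0,\zeta_j')\in\inte L\quad(j=0,1,2),\qquad\min_jE(\zeta_j)\le6-3\sqrt{10}<0 .
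\end{equation}
The semidefinite $2\times2$ matrices form the cone $L$, and $D_tL=L$. By \eqref{Ah} and \eqref{ex}, the direction along which $\varphi$ and $-\log t$ increase at unit rate is a descent direction when $t>0$ is small. So such points are not critical.

Since $\operatorname{tr}F=3t+906t^3\ge0$, (H1) gives $\Delta t\le0$ and $\|d^k\|^2\le C\gamma t$. Thus the iterates never reach or cross the circle, and $t(u^k)\to0$ by (H3). Put $\alpha:=-\Delta\log t\ge0$ and $\alpha':=\Delta\varphi$. Both are small with $t$. Taylor's formula in the coordinates $(\log t,\varphi)$ gives
$$\alpha R(\zeta_j)-\alpha'(0,\zeta_j')+o(1)(\alpha+|\alpha'|)\in L,\qquad j=0,1,2,$$
where $o(1)$ refers to $t\to0$. We claim that $\alpha'\ge c\alpha$ for some $c>0$ and all small $t$. Otherwise, normalizing and passing to the limit gives a nonzero pair with $\alpha\ge0\ge\alpha'$ and $\alpha R(\zeta_j)-\alpha'(0,\zeta_j')\in L$ for all $j$. Adding $-\alpha'\big(R(\zeta_j)-(0,\zeta_j')\big)\in L$ yields $R(\zeta_j)\in L$ for all $j$, contrary to \eqref{ex}. Hence $\varphi(u^k)\to\infty$, with increments tending to zero.
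\end{example}

We finish by checking that polyhedral cones must be excluded from Theorem~\ref{main}. The ``if'' part below is included only for this purpose. It applies the classical normal crossings proof of the \L ojasiewicz inequality to several functions at once, and we claim no novelty for it.

\begin{theorem}
Let $K$ be semialgebraic. Bounded sequences generated by \eqref{method} converge for every polynomial $F$ if, and only if, $K$ is polyhedral.
\end{theorem}
\begin{proof}
The ``only if'' part follows from Propositions~\ref{p:prox} and~\ref{p:curved} and Theorem~\ref{main} with $n=0$.

Now let $K=\{z:\langle w_i,z\rangle\ge0,\ i=1,\dots,l\}$, and let $\{x^k\}$ be bounded, with set of accumulation points $Z$. Put $f_i:=\langle w_i,F-\lim F(x^k)\rangle$, so that $f_i(x^k)\downarrow0$. Discard the $f_i$ that vanish identically. By resolution of singularities~\cite[Section~4]{BM}, there is a proper surjective analytic map $\pi$ from a manifold such that, in local coordinates centered at any point, each $f_i\circ\pi$ is a unit times a monomial $z^{\alpha_i}$.

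At points over $Z$, all $\alpha_i$ are nonzero. Near such a point, move every nonzero coordinate toward $0$ at unit speed. Then each vanishing $f_i$ remains zero. For the others, $\log|f_i|$ has derivative
$$-\sum_{j:\,\alpha_{ij}>0}\frac{\alpha_{ij}}{|z_j|}+O(1)\le-c|f_i|^{-1/|\alpha_i|}.$$
By properness, there are $\vartheta,c>0$ such that from every point near $Z$ starts an arc of speed at most one along which each nonzero $|f_i|^\vartheta$ decreases at rate at least $2c$.

Put $\psi(x):=\max\{0,\ \max_i(|f_i(x)|^\vartheta-f_i(x^{k+1})^\vartheta)\}$, and let $\hat x$ minimize $\psi+c\|\cdot-x^k\|$. Then $c\|\hat x-x^k\|\le\psi(x^k)\to0$, so $\hat x$ is near $Z$ for large $k$. The arc starting at $\hat x$ forces $\psi(\hat x)=0$, and hence $\hat x\in\Omega_{k+1}$. But $x^{k+1}$ is a nearest point to $x^k$ in $\Omega_{k+1}$, since a closer one would be strictly better in \eqref{method}. Therefore
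$$c\|d^k\|\le\psi(x^k)\le\sum_i\big(f_i(x^k)^\vartheta-f_i(x^{k+1})^\vartheta\big),$$
and the right side is summable.
\end{proof}

\section{Conclusions}\label{sec4}

For a curved ordering cone, algebraic structure of the objective cannot replace convexity in the convergence analysis of \eqref{method}. This applies to the Lorentz, semidefinite, power and exponential cones. It also applies to the cone of quadratics that are nonnegative on an interval, that is, to the Pareto order for a one-parameter family of polynomial objectives. In all these cases the accumulation points are critical, as in the results of~\cite{BFS} for the orthant, yet the iterates may follow chaotic dynamics. Two questions remain open. We do not know what happens for cones that are neither polyhedral nor curved, which are necessarily nondefinable. Nor do we know for which cones (H2) can be dropped, as it can in Example~\ref{ex:sdp}.

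\end{document}
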